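# Tuning class offsets for performance metrics with many rare classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $K$ classes, the counterpart of a decision threshold is a vector of offsets which are added to fitted scores before maximizing. Uniform convergence of the recall of a single class over these classifiers can require of order $K$ observations from that class. We show that tuning can succeed with far fewer. For fixed scores whose differences have no atoms, we choose the offsets so that prescribed order statistics of the margins agree across classes. The class-conditional probabilities of exceeding the common value are then exactly independent Beta variables, for every $K$ and all sample sizes. As a consequence, of order $\varepsilon^{-2}\log K$ observations per class are sufficient, and in the worst case necessary, to tune the offsets for worst-class recall to within $\varepsilon$. We then characterize the monotone symmetric functions of the recalls for which polynomially many observations in $\log K$ and $1/\varepsilon$ suffice, allowing a slack of $\varepsilon$ in each recall. They include the G-mean and all metrics whose quotients of partial derivatives are bounded by a constant. In contrast, the average of balanced accuracy and worst-class recall can require of order $K$ observations per class.

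## 1 Introduction

A performance metric that is used to choose a decision threshold determines how much of the minority class is detected. Holzmann and Klar (2024) study this effect for the Bayes classifier in binary problems. They call a metric robust if the quotient of its partial derivatives with respect to specificity and sensitivity is bounded, and they deduce a lower bound on the sensitivity which does not involve the class proportion. They examine finite samples by simulation and leave the multiclass problem open.

With many classes, the finite-sample problem changes in nature. The threshold becomes a vector $b$ of offsets in the rule $\arg\max_k(s_k+b_k)$, as in logit adjustment (Menon et al., 2021), and the recall of each class depends on all $K-1$ free parameters. A rare class may have only a few observations with which to check its recall. In long-tailed recognition, one may have twenty validation labels for each of a thousand classes, and common adjustments tune just one parameter (see arXiv:2612.15422). We ask whether all offsets can be tuned from such data while protecting every class, and for which metrics.

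Throughout, the scores are fixed before tuning and their differences have no atoms. Our first result is an exact distributional identity. We choose the offsets so that a prescribed order statistic of the margins has the same value in every class. Although the resulting $K$ equations are fully coupled, the class-conditional probabilities of exceeding this value are independent Beta variables (Theorem 3). Depending on the sign of the value, they are either lower bounds on the recalls, or levels which no offsets exceed in all classes. For worst-class recall this gives the minimax sample size, of order $\varepsilon^{-2}\log K$ per class (Theorem 6). Any argument based on uniform convergence needs at least order $K$.

Our second result determines how far this extends. We attach an index to each monotone function of the recalls. For symmetric metrics it bounds the required sample size from above and below, up to logarithms, powers of $\varepsilon$ and a change of $\varepsilon$ (Theorem 7). Robustness in the sense of Holzmann and Klar keeps the index bounded in $K$, and so acquires a finite-sample meaning. The index also separates metrics that look alike. Worst-class recall and balanced accuracy are both easy to tune, while their average is exponentially harder in terms of $K$.

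Section 2 illustrates the difficulty and Section 3 fixes notation. The distributional identity is proved in Section 4 and applied to performance metrics in Section 5. Section 6 concludes, and Appendix A contains the proofs of the lower bounds.

We close this section with related work. For a single threshold, the Beta law goes back to Wilks (1941) and underlies the Neyman–Pearson umbrella algorithm of Tong et al. (2018). Wang et al. (2024) treat ordered classes by successive thresholds. Class-conditional conformal prediction (Vovk, 2012; Sadinle et al., 2019) thresholds each score separately, so that independence is automatic, but it returns sets of labels. For the coupled argmax rule, see Narasimhan et al. (2015), Wei et al. (2023) and Tian and Feng (2025). The class-wise guarantees known to us there either fix $K$ or depend polynomially on it. Multi-distribution learning (Zhang et al., 2024) controls the worst of $K$ risks with a small total sample, but it may adaptively request most observations from one class.

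Two ingredients of our proof have a history. The equations for the offsets form an eigenproblem for a monotone, additively homogeneous map (Gaubert and Gunawardena, 2004), and uniqueness via cycles is a familiar idea in that theory. Identifying a distribution from an identity that holds for all sample sizes is the method of Campi and Garatti (2008), who apply it to the violation probability of a random convex program.

## 2 Tuning with few observations per class: Two illustrations

In both examples there are $n$ observations per class, $e_k$ is the $k$th unit vector, and $\xi$ is uniform on $[-0.1,0.1]^K$. The first shows that it matters which empirical maximizer is chosen.

**Example 1 (Empirical maximization).** In class $j<K$ let the score vector be $5e_j+\xi$. In class $K$ let it be $5e_K+4e_J+\xi$, with $J$ uniform on $\{1,\dots,K-1\}$. The offsets $b=0$ classify perfectly.

Now put $b_j=2$ for each $j<K$ which has not occurred as a value of $J$, and leave the other offsets at $0$. The sample is still classified perfectly, but the recall of class $K$ is at most $n/(K-1)$. Uniform convergence of this one recall therefore requires $n$ of order $K$.

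The second example shows that our results are specific to offsets. They fail for class-wise scale factors, which have equally few parameters.

**Example 2 (Class-wise scaling).** Let $p=K-1$. For $j\le p$, let $x_j^{\pm}$ have coordinates $j$ and $K$ equal to $\pm1$, and let $z_j$ have coordinate $j$ equal to $10$. All other coordinates are $-10$. Class $j$ produces $z_j,x_j^+,x_j^-$ with probabilities $1/2,1/4,1/4$. Class $K$ is uniform on $\{x_j^{\theta_j}:j\le p\}$, for independent random signs $\theta_j$. In each case we add $\xi$.

The rule $\arg\max_k a_ks_k$ with $a_j=1-\theta_j/2$ and $a_K=1$ has recall $3/4$ in the classes $j\le p$ and recall $1$ in class $K$.

Consider any classifier learned from the sample. Let $u_j$ be its probability of predicting $j$, averaged over $x_j^++\xi$ and $x_j^-+\xi$, and let $u=\min_j u_j$. Some class has recall at most $(1+u)/2$. At most $n$ signs have been observed, so given the sample, the expected recall of class $K$ is at most $1-u+n/p$. Weighting these two bounds by $2/3$ and $1/3$ shows that the expected worst-class recall is at most $2/3+n/(3p)$. For $n\le p/8$ this falls short of $3/4$ by at least $1/24$.

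## 3 Multiclass classification and performance metrics

### 3.1 Classifiers with offsets

Let $K\ge2$ and let $\mathrm P_k$ be the distribution of the score vector $S\in\mathbb R^K$ in class $k$. The scores may come from any model fitted on separate data. For offsets $b\in[-\infty,\infty)^K$, not all $-\infty$, the classifier and its recalls are

$$\phi_b(s)=\arg\max_k\,(s_k+b_k),\qquad r_k(b)=\mathrm P_k\big(\phi_b(S)=k\big).$$

If the scores are the logarithms of the class-conditional densities, then $\phi_b$ is a Bayes classifier for $\sum_k e^{b_k}r_k$, and for $K=2$ it thresholds the density ratio. For finite $b$, the margin of class $k$ is

$$m_k(s;b)=\min_{j\ne k}\,(s_k-s_j+b_k-b_j).$$

**Assumption N (No ties).** *For all $j\ne k$, the difference $S_k-S_j$ has no atoms under $\mathrm P_k$.*

This can be enforced by adding a small continuous noise to the scores. It implies that $m_k(S;b)$ has no atoms under $\mathrm P_k$, so that $r_k(b)=\mathrm P_k(m_k(S;b)\ge0)$.

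We observe independent samples $S^{k,1},\dots,S^{k,n_k}\sim\mathrm P_k$ for $k=1,\dots,K$. A *tuning procedure* maps these samples, possibly with randomization, to a vector of offsets.

### 3.2 Performance metrics

A *performance metric* is a function $M:[0,1]^K\to\mathbb R$ of the recalls which is nondecreasing in each argument. It may depend on given class proportions. It is *symmetric* if it is invariant under permutations of its arguments. We write $r+\varepsilon$ for the vector with coordinates $\min(r_k+\varepsilon,1)$, and call $\hat b$ *$\varepsilon$-optimal* if

$$M\big(r(\hat b)+\varepsilon\big)\ge M\big(r(b)\big)\qquad\text{for all } b .$$

Like the Bayes classifier, this notion is unchanged by strictly increasing transformations of $M$. If $M$ is 1-Lipschitz in the maximum norm, it implies that the *regret* $\sup_bM(r(b))-M(r(\hat b))$ is at most $\varepsilon$.

Let $n_M(\varepsilon)$ be the least $n\ge1$ such that some tuning procedure with $n$ observations per class is $\varepsilon$-optimal with probability at least $3/4$, for all distributions satisfying Assumption N.

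## 4 Balanced offsets and their distribution

Fix ranks $\ell_k\in\{1,\dots,n_k\}$, and let $Q_k(b)$ be the $\ell_k$th largest of the margins $m_k(S^{k,i};b)$, $i\le n_k$. We consider the *balance equations* in $(b,\lambda)\in\mathbb R^K\times\mathbb R$,

$$Q_1(b)=\dots=Q_K(b)=\lambda,\qquad \sum_k b_k=0. \tag{4.1}$$

**Theorem 3.** *Under Assumption N, the equations (4.1) almost surely have a unique solution $(\hat b,\hat\lambda)$. For this solution set*

$$U_k=\mathrm P_k\big(\{s:m_k(s;\hat b)\ge\hat\lambda\}\big).$$

*(a) The variables $U_1,\dots,U_K$ are independent, and $U_k\sim\mathrm{Beta}(\ell_k,\,n_k+1-\ell_k)$.*

*(b) If $\hat\lambda\ge0$, then $r_k(\hat b)\ge U_k$ for all $k$. If $\hat\lambda<0$, then for every $b$ there is a class $k$ with $r_k(b)\le U_k$.*

Thus $U_k$ has the same distribution as if a single threshold had been fitted to class $k$ alone. In Example 1, the choice $\ell_k=n$ gives $\hat\lambda\ge0$ by Lemma 4(b) below. Every class then has expected recall at least $n/(n+1)$, however large $K$ is.

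We begin with the deterministic part of the proof. A *cycle* consists of distinct classes $k_1,\dots,k_q$, $q\ge2$, together with one observation $s^{t}$ from each class $k_t$. Its *mean* is

$$\frac1q\sum_{t=1}^q\big(s^t_{k_t}-s^t_{k_{t+1}}\big),\qquad k_{q+1}=k_1 .$$

The data are *generic* if any two cycles without a common class have different means. Such means are independent, and by Assumption N they have no atoms. Hence the data are almost surely generic. Subsamples of generic data are generic.

**Lemma 4.**

*(a) The equations (4.1) always have a solution.*

*(b) Every solution $(\hat b,\hat\lambda)$ satisfies $\hat\lambda=\max_{b\in\mathbb R^K}\min_kQ_k(b)$.*

*(c) For generic data the solution is unique.*

*Proof.* (a) Let $B$ bound all observed differences $|S^{k,i}_k-S^{k,i}_j|$, and write $\operatorname{osc}b=\max b-\min b$. Put $G(b)=b-Q(b)/2$. Then $G_k(b)$ is within $B/2$ of $(b_k+\max_{j\ne k}b_j)/2$, which lies between $(\min b+\max b)/2$ and $\max b$. Hence

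$$\operatorname{osc}G(b)\le\tfrac12\operatorname{osc}b+B .$$

After centring, the continuous map $G$ therefore sends the compact convex set $\{\sum_kb_k=0,\ \operatorname{osc}b\le2B\}$ into itself. By Brouwer's theorem it has a fixed point, and there all $Q_k$ are equal.

(b) Given $b$, let $k$ minimize $b_k-\hat b_k$. Then $b_k-b_j\le\hat b_k-\hat b_j$ for all $j$, so

$$m_k(s;b)\le m_k(s;\hat b)\qquad\text{for all } s. \tag{4.2}$$

In particular $Q_k(b)\le\hat\lambda$.

(c) By (b), two solutions $b,b'$ have the same $\lambda$. Let $A$ be the set of classes which minimize $b_k-b_k'$, and fix $k\in A$. At least $\ell_k$ observations of class $k$ have margin $\ge\lambda$ at $b$, and at most $\ell_k-1$ have margin $>\lambda$ at $b'$. So some observation $s$ of class $k$ satisfies $m_k(s;b)\ge\lambda\ge m_k(s;b')$. If $j\ne k$ attains the minimum in $m_k(s;b')$, then

$$\lambda\le s_k-s_j+b_k-b_j\le s_k-s_j+b'_k-b'_j\le\lambda .$$

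Equality holds throughout. Thus $j\in A$ and $s_k-s_j+b_k-b_j=\lambda$.

Passing from $k$ to $j$ repeatedly, we find a cycle within $A$. The offsets cancel along it, so its mean is $\lambda$. Exchanging $b$ and $b'$ gives a cycle with mean $\lambda$ among the classes which maximize $b_k-b'_k$. For generic data these two cycles share a class. Hence $b-b'$ is constant, and therefore zero. ∎

The proof of (a) bounds the solution locally uniformly in the data. Together with uniqueness, this shows that it is continuous on the set of generic data, and hence measurable.

*Proof of Theorem 3.* Part (b) follows from the definition of $U_k$ and from (4.2). If some $b_k=-\infty$, then $r_k(b)=0$ and there is nothing to show.

For (a), let $i=(i_1,\dots,i_K)$ select one observation from each class. Let $(b^i,\lambda^i)$ solve (4.1) for these $K$ observations alone, with all ranks equal to one, and put

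$$W^i_k=\mathrm P_k\big(\{s:m_k(s;b^i)\ge\lambda^i\}\big).$$

The distribution $\nu$ of $W^i$ on $[0,1]^K$ depends neither on $i$ nor on the $n_k$ and $\ell_k$. The unselected observations are independent of $(b^i,\lambda^i)$. So almost surely, for every $i$, none of them has margin exactly $\lambda^i$ at $b^i$.

Let $E_i$ be the event that, for every $k$, exactly $\ell_k-1$ unselected observations of class $k$ have margin larger than $\lambda^i$ at $b^i$. On $E_i$ the pair $(b^i,\lambda^i)$ solves (4.1) for the full sample, so it equals $(\hat b,\hat\lambda)$ and $U=W^i$.

Conversely, each class has an observation with margin $\hat\lambda$ at $\hat b$. If $i$ selects such observations, then uniqueness for the subsample gives $(b^i,\lambda^i)=(\hat b,\hat\lambda)$. No further observation has this margin, so $E_i$ occurs and $i$ is unique. Thus the events $E_i$ partition the sample space up to a null set.

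Given the selected observations, the $K$ counts in the definition of $E_i$ are independent binomial variables. Summing over the $\prod_kn_k$ choices of $i$, we obtain for bounded measurable $g$ that

$$\mathbb E\,g(U)=\int g(w)\prod_{k=1}^K n_k\binom{n_k-1}{\ell_k-1}w_k^{\ell_k-1}(1-w_k)^{n_k-\ell_k}\,\nu(\mathrm dw). \tag{4.3}$$

This holds for all sample sizes and ranks, with the same $\nu$. Taking $g=1$ and $\ell_k=n_k$ gives

$$\int\prod_k w_k^{n_k-1}\,\nu(\mathrm dw)=\prod_k\frac1{n_k}\qquad\text{for all } n_1,\dots,n_K\ge1 .$$

A distribution on the cube is determined by its mixed moments, so $\nu$ is uniform. The product in (4.3) is then the joint density of $U$, and it is the asserted product of Beta densities. ∎

**Computation.** The map $b\mapsto b-Q(b)+\hat\lambda\mathbf 1$ is monotone and commutes with adding constants, so it is nonexpansive in the maximum norm. Averaged iterates of a nonexpansive map with a fixed point converge in finite dimensions (Ishikawa, 1976). Hence repeating $b\leftarrow b-Q(b)/2$ and centring converges to $\hat b$. We make no claim on the running time.

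**Prescribed recalls.** For a target $\tau\in(0,1]^K$ take $\ell_k=\lceil n_k\tau_k\rceil$, and write $\hat b(\tau)$ and $U_k(\tau)$ for the resulting quantities. We call $\tau$ *accepted* if $\hat\lambda\ge0$.

If $\tau$ has zero entries, we give those classes the offset $-\infty$ and apply the construction to the remaining, *active* classes. If at most one class is active, we accept $\tau$, always predict that class (class 1 if there is none), and set its $U_k$ to $1$.

We shall use three facts.

* **(F1)** The $U_k(\tau)$ of the active classes are independent, and $\mathbb P(U_k(\tau)<\tau_k-\varepsilon)\le e^{-2n_k\varepsilon^2}$. If at least two classes are active, the same bound holds for $\mathbb P(U_k(\tau)>\tau_k+\varepsilon)$.
* **(F2)** If $\tau$ is accepted, then $r_k(\hat b(\tau))\ge U_k(\tau)$ for all active $k$.
* **(F3)** If some $b$ has empirical recall at least $\tau_k$ in every class, then $\tau$ is accepted.

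For (F1), note that $U_k$ is distributed as the $\ell_k$th smallest of $n_k$ uniform variables, with $\ell_k-1<n_k\tau_k\le\ell_k$, and apply Hoeffding's inequality. Fact (F2) is Theorem 3(b). In (F3), the restriction of $b$ to the active classes is finite and has all $Q_k\ge0$, so Lemma 4(b) applies.

Theorem 3(b), (F1) and a union bound give the following.

**Corollary 5.** *Let Assumption N hold, let $\tau\in(0,1]^K$ and $\alpha\in(0,1)$, and put $\varepsilon_k=\sqrt{\log(2K/\alpha)/(2n_k)}$. With probability at least $1-\alpha$ the following holds. If $\tau$ is accepted, then $r_k(\hat b(\tau))\ge\tau_k-\varepsilon_k$ for all $k$. Otherwise no $b$ satisfies $r_k(b)>\tau_k+\varepsilon_k$ for all $k$.*

The tolerance of each class involves only its own sample size, so a very rare class does not enlarge the tolerances of the others.

## 5 Sample sizes for performance metrics

### 5.1 Worst-class recall

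**Theorem 6.** *Let $M(r)=\min_kr_k$ and $\alpha\in(0,1/2]$, and consider distributions satisfying Assumption N.*

*(a) If all $n_k\ge n$, there is a tuning procedure whose regret is at most $3\sqrt{\log(6K/\alpha)/(2n)}$ with probability at least $1-\alpha$.*

*(b) Let $0<\varepsilon\le1/8$. If a tuning procedure with $n$ observations per class has regret at most $\varepsilon$ with probability at least $1-\alpha$ for all such distributions, then*

$$n\ge\frac{1}{128\,\varepsilon^2}\log\frac{K}{24\alpha}.$$

*Proof of (a).* Put $\varepsilon=\sqrt{\log(6K/\alpha)/(2n)}$ and $t^*=\sup_b\min_kr_k(b)$. Among the multiples $t$ of $\varepsilon$ in $(0,1]$, let $\hat t$ be the largest for which $t\mathbf 1$ is accepted, and return $\hat b(\hat t\mathbf 1)$. If there is none, return $0$. Lowering $t$ can only increase each $Q_k$, so by Lemma 4(b) it preserves acceptance.

We may assume $t^*>3\varepsilon$. Let $t_0$ be the largest multiple of $\varepsilon$ strictly below $t^*-\varepsilon$, and let $t_j=t_0+j\varepsilon$. Some $b$ has all recalls at least $t_0+\varepsilon$. By Hoeffding's inequality and (F3), the target $t_0\mathbf 1$ is accepted except with probability $Ke^{-2n\varepsilon^2}=\alpha/6$. By (F1), except with probability $5\alpha/6$ we have $U_k(t_j\mathbf 1)\ge t_j-\varepsilon$ for all $k$ and all $0\le j\le4$ with $t_j\le1$.

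On these events, $t_4\mathbf 1$ cannot be accepted, since (F2) would give a worst-class recall of at least $t_4-\varepsilon>t^*$. Hence $\hat t\in\{t_0,\dots,t_3\}$, and all recalls are at least $t_0-\varepsilon\ge t^*-3\varepsilon$. ∎

Part (b) is proved in Appendix A.1.

### 5.2 General metrics

For other metrics, the data must select a target among exponentially many. Some classes may then miss their target, and the independence in Theorem 3 limits how many do so.

For $\tau\in[0,1]^K$, let $L(\tau)$ be the number of coordinates that differ from a most frequent value of $\tau$. For a set $T$ of classes, let $\tau^{-T}$ be $\tau$ with the coordinates in $T$ set to zero.

**The trade-off index.** Let $D_M(\varepsilon)$ be the least integer $D\ge1$ with the following property. For every $r\in[0,1]^K$ with $M(r)>\max_kM(e_k+\varepsilon)$, there is a $\tau$ with $0\le\tau\le r$ such that

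$$M\big(\tau^{-T}+\varepsilon\big)\ge M(r)\qquad\text{whenever } |T|\le L(\tau)/D. \tag{5.1}$$

In words, if $L$ classes need individual targets, then the metric must tolerate the loss of any $L/D$ classes in exchange for a gain of $\varepsilon$ in every recall. The restriction on $r$ excludes values for which a constant classifier is already good enough. Taking $\tau=r$ shows that $D_M(\varepsilon)\le K$.

**Theorem 7.** *Let $M$ be a performance metric and let $\varepsilon,\alpha\in(0,1)$.*

*(a) There is a tuning procedure which, under Assumption N, is $4\varepsilon$-optimal with probability at least $1-\alpha$ whenever*

$$\min_kn_k\ge\frac{D_M(\varepsilon)}{\varepsilon^2}\,\log\frac{8K}{\varepsilon\alpha}.$$

*(b) If $M$ is symmetric, then with $\eta=\varepsilon^2/(40\log K)$,*

$$n_M(\eta)\ge\frac{D_M(\varepsilon)}{270\,\log(1/\eta)} .$$

*In particular, for a sequence of symmetric metrics, one for each $K$, the sample size $n_M(\varepsilon)$ is bounded by a polynomial in $\log K$ and $1/\varepsilon$ if and only if $D_M(\varepsilon)$ is.*

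No continuity or concavity of $M$ is needed. Part (b) is proved in Appendix A.3.

*Proof of (a).* Write $D=D_M(\varepsilon)$ and $n=\min_kn_k$. The assumption gives

$$x:=Ke^{-2n\varepsilon^2}\le\big(\varepsilon\alpha/(8K)\big)^D .$$

Consider all targets $\sigma$ whose coordinates are multiples of $\varepsilon$, and put

$$V(\sigma)=\min_{|T|\le L(\sigma)/D}M\big(\sigma^{-T}+3\varepsilon\big),\qquad V_0=\max_kM(e_k+\varepsilon).$$

Let $\hat\sigma$ maximize $V$ among the accepted targets. Return $\hat b(\hat\sigma)$ if $V(\hat\sigma)\ge V_0$, and otherwise a constant classifier attaining $V_0$.

*Few classes miss their target.* Let $B(\sigma)$ be the set of active classes with $U_k(\sigma)<\sigma_k-\varepsilon$. Write $L=L(\sigma)$ and $h=\lfloor L/D\rfloor+1\ge(L+1)/D$. By the independence in (F1),

$$\mathbb P\big(|B(\sigma)|>L/D\big)\le\binom Kh e^{-2n\varepsilon^2h}\le x^h\le\Big(\frac{\varepsilon\alpha}{8K}\Big)^{L+1}.$$

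At most $(2K/\varepsilon)^{L+1}$ targets have $L(\sigma)=L$. So, except with probability $\sum_{L\ge0}(\alpha/4)^{L+1}\le\alpha/3$, we have $|B(\sigma)|\le L(\sigma)/D$ for all $\sigma$. By (F2),

$$r(\hat b(\hat\sigma))+4\varepsilon\ge\hat\sigma^{-B(\hat\sigma)}+3\varepsilon .$$

On this event, the returned offsets $\hat b$ therefore satisfy

$$M\big(r(\hat b)+4\varepsilon\big)\ge\max\big(V(\hat\sigma),V_0\big). \tag{5.2}$$

*A good target is accepted.* If no $b$ has $M(r(b))>V_0$, we are done. For each such $b$, take $\tau\le r(b)$ as in (5.1). Let $\sigma(b)$ be obtained by rounding each $\max(\tau_k-\varepsilon,0)$ down to a multiple of $\varepsilon$. Then $\sigma_k(b)\ge\tau_k-2\varepsilon$ and $L(\sigma(b))\le L(\tau)$, so $V(\sigma(b))\ge M(r(b))$.

There are finitely many targets, so some $b^*$ maximizes $V(\sigma(b))$. By Hoeffding's inequality and (F3), $\sigma(b^*)$ is accepted except with probability $x\le\alpha/8$. In that case the right side of (5.2) is at least $M(r(b))$ for every $b$. ∎

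### 5.3 Robust metrics and further examples

Extending the definition of Holzmann and Klar (2024), we call a continuously differentiable metric *robust with constant $c_{\mathrm r}$* if $\partial_jM\le c_{\mathrm r}\,\partial_kM$ on $[0,1]^K$ for all $j,k$. We write $r_{(1)}\le\dots\le r_{(K)}$ for the ordered recalls.

**Theorem 8.** *The trade-off index satisfies the following bounds.*

| Metric | Upper bound on $D_M(\varepsilon)$ |
|---|---|
| robust with constant $c_{\mathrm r}$ | $\lceil1+2c_{\mathrm r}/\varepsilon\rceil$ |
| G-mean $(\prod_kr_k)^{1/K}$ | $\lceil1+(2/\varepsilon)\log(1/\varepsilon)\rceil$ |
| mean of $r_{(1)},\dots,r_{(h)}$, for any $h$ | $\lceil2/\varepsilon\rceil$ |
| $r_{(h)}$ | $h$ |

*Conversely, take any metric in the next table and any tuning procedure with $n\ge1$ observations per class, with $n$ in the stated range. Then there are distributions satisfying Assumption N under which the regret reaches the stated value with probability at least $1/2$.*

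| Metric | Sample size | Regret at least |
|---|---|---|
| $\frac12\big(\min_kr_k+K^{-1}\sum_kr_k\big)$ | $n\le K/400$ | $1/32$ |
| $-q^{-1}\log\big(K^{-1}\sum_ke^{-qr_k}\big)$, $q\ge8\log K$ | $n\le K/400$ | $1/(17q)$ |
| $r_{(h)}$, $h\le K/2$ | $n\le(h-1)/96$ | $3/4$ |

*Proof of the upper bounds.* In the first two cases take $\tau_k=\min(r_k,1-\varepsilon/2)$. The number $N$ of classes with $r_k<1-\varepsilon/2$ is at least $L(\tau)$. In passing from $r$ to $\tau^{-T}+\varepsilon$, at least $N-|T|\ge(D-1)|T|$ coordinates increase by at least $\varepsilon/2$. Only the coordinates in $T$ can decrease, each by at most $1$.

For a robust metric, the derivative along the connecting segment is therefore at least

$$|T|\,\big((D-1)\varepsilon/2-c_{\mathrm r}\big)\min_k\partial_kM\ge0 .$$

For the G-mean, each of these increases adds at least $\varepsilon/2$ to $\sum_k\log r_k$, and each decrease removes at most $\log(1/\varepsilon)$.

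In the third case take $\tau_k=\min(r_k,\mu)$ with $\mu=\min(r_{(h)},1-\varepsilon/2)$. The number $N$ of classes with $r_k<\mu$ satisfies $L(\tau)\le N<h$. The sum of the $h$ smallest entries of $\tau+\varepsilon$ exceeds that of $r$ by at least $N\varepsilon/2$. Passing to $\tau^{-T}+\varepsilon$ lowers it by at most $|T|\le N/D$.

In the last case take $\tau_k=\min(r_k,r_{(h)})$. Then $L(\tau)<h$, so only $T=\emptyset$ has to be considered. ∎

The lower bounds are proved in Appendix A.4. They show that replacing the minimum by a soft minimum can make tuning much harder. They also show that the median recall can need of order $K$ observations per class, whereas for the mean of the lower half of the recalls order $\log K$ suffices at fixed $\varepsilon$.

## 6 Conclusions

For fixed scores without ties, prescribed recalls and the worst-class recall can be tuned at almost the per-class cost of a binary problem. This depends on how the offsets are chosen (Example 1) and fails for class-wise scale factors (Example 2). For symmetric monotone functions of the recalls, the trade-off index decides whether a polylogarithmic number of observations per class is enough. A bound on the robustness constant guarantees this without symmetry, whatever the class proportions.

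Our results do not cover metrics which also involve precision, such as the multiclass Matthews correlation coefficient. The lower bounds of Section 5 concern procedures that return offsets, and the procedure in Theorem 7 searches over exponentially many targets. Removing these restrictions, and finding a converse for metrics without symmetry, remain open.

## A Proofs of the lower bounds in Section 5

### A.1 Proof of Theorem 6(b)

Group the classes into $p=\lfloor K/2\rfloor\ge K/3$ pairs $\{2a-1,2a\}$, and draw independent uniform signs $\theta_a$. Let $Z_a$ have density $1/2+2\theta_a\varepsilon$ on $(0,1)$ and $1/2-2\theta_a\varepsilon$ on $(-1,0)$. In both classes of pair $a$, let $S_{2a-1}=Z_a/2$ and $S_{2a}=-Z_a/2$, with all other scores equal to $-10$. In a leftover class, its own score is uniform on $(0,1)$ and the other scores are $-10$.

Assumption N holds. Offsets in $[-1/2,1/2]$ which cut each $Z_a$ at its median achieve worst-class recall $1/2$.

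For finite $b$ put $t_a=b_{2a}-b_{2a-1}$. The recalls in pair $a$ are at most $\mathbb P(Z_a>t_a)$ and $\mathbb P(Z_a<t_a)$. Regret at most $\varepsilon$ thus requires finite offsets with $\operatorname{sign}t_a=\theta_a$ for all $a$. The pairs are independent, so this has probability at most $(1-\beta)^p$, where $\beta$ is the Bayes error for one sign given its $2n$ observations.

The Kullback–Leibler divergence per observation is $4\varepsilon\log\frac{1+4\varepsilon}{1-4\varepsilon}\le64\varepsilon^2$. The inequality $\int\min(\mathrm dP,\mathrm dQ)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (Tsybakov, 2009, Lemma 2.6) gives $\beta\ge\frac14e^{-128n\varepsilon^2}$. Finally, $(1-\beta)^p\ge1-\alpha$ implies $p\beta\le2\alpha$, so that $e^{-128n\varepsilon^2}\le24\alpha/K$. ∎

### A.2 A family of hard problems

**Lemma 9.** *Let $v\in[0,1]^K$, $\eta\in(0,1/2]$ and $c=\lceil8\log(1/\eta)\rceil$. Fix a nonempty set $T$ of classes and $p$ disjoint pairs of classes outside $T$, with $p\ge8cn|T|$ and $n\ge1$. For every tuning procedure with $n$ observations per class, there are distributions satisfying Assumption N with two properties. First, some offsets have recalls equal to a permutation of $v$. Second, with probability at least $1/2$, the recalls of the procedure are coordinatewise at most a permutation of one of the following:*

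*(i) $v$ with its entries in $T$ replaced by $\eta$;*

*(ii) $v$ with the larger entry replaced by the smaller one in at least $p/2$ pairs;*

*(iii) $e_1$.*

*Proof.* In each pair, an independent fair coin declares one member *weak* and the other *strong*. An observation of class $k$ has $S_k=\xi$, uniform on $(-0.1,0.1)$, and $S_j=-w_j$ for $j\neq k$. Assumption N holds. Up to ties, the observation is classified correctly exactly when $b_j<b_k+w_j+\xi$ for all $j\ne k$. There are four types of observation.

* *Easy:* all $w_j=10$.
* *Lost:* all $w_j=-20$.
* *Optional:* $w_j=-2$ for the partner of $k$ and for $j\in T$, and $w_j=10$ otherwise.
* *Exposed:* $c$ pairs are drawn uniformly with replacement. Then $w_j=1$ for their weak members, and $w_j=10$ otherwise.

In a pair with entries $v^-\le v^+$, observations of either member are easy with probability $v^-$ and optional with probability $v^+-v^-$. Observations of a class $k\in T$ are exposed with probability $v_k$, and those of any other class $k$ are easy with probability $v_k$. All remaining probability goes to lost observations.

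Give offset $3$ to the strong members and $0$ to all other classes. The correctly classified observations are then the easy ones, the exposed ones and the optional ones of strong members. The recalls form a permutation of $v$.

Now let $b$ be the output of the procedure. If lost observations of some class $k$ are classified correctly with positive probability, then $b_k>b_j+19.9$ for all $j\ne k$. All other recalls vanish, which is case (iii). Assume from now on that this does not happen.

Call a member $k$ of a pair *raised* if $b_k>b_j+1.9$ for its partner $j$ and for all $j\in T$. Each pair has at most one raised member. A raised member has recall at most $v^+$ and any other member at most $v^-$. A class $k$ outside the pairs has recall at most $v_k$. If at most $p/2$ pairs have a raised member, we are in case (ii).

Otherwise, condition on the types, noise variables and drawn pairs of all observations, on the coins of the drawn pairs, and on the randomization of the procedure. This fixes $b$ and reveals at most $cn|T|\le p/8$ coins. So at least $3p/8$ pairs have a raised member and a coin which is still fair. With conditional probability at least $1/2$, the raised member is weak in at least half of them, and hence in at least $p/8$ pairs.

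An exposed observation which draws such a pair is misclassified. Every class in $T$ then has recall at most $(7/8)^c\le\eta$, which is case (i). Averaging over the coins gives a fixed choice of weak members with the stated property. ∎

### A.3 Proof of Theorem 7(b)

Let $n=n_M(\eta)$, which is finite by part (a). Put $c=\lceil8\log(1/\eta)\rceil$ and $D=32cn$. Since $\log(1/\eta)>3$, we have $D\le270\,n\log(1/\eta)$. It therefore suffices to show that $D$ has the property (5.1).

Suppose it does not, and let $r$ be a vector with $M(r)>M(e_1+\varepsilon)$ for which no $\tau$ works. We construct vectors $r\ge\tau^0\ge\tau^1\ge\dots$, with entries that are multiples of $\varepsilon/2$, such that

$$M(\tau^s+\varepsilon_s)\ge M(r),\qquad\varepsilon_s=\varepsilon/2+s\eta. \tag{A.1}$$

Let $\tau^0$ be $r$ rounded down. We show that the construction can be continued from $\tau^s$ whenever $s\le16\,\varepsilon^{-1}\log K$. For such $s$, the choice of $\eta$ gives $\varepsilon_s+2\eta\le\varepsilon$.

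*One step.* Write $\tau=\tau^s$ and $L=L(\tau)$. As $\tau$ violates (5.1), there is a set $T$ with $|T|\le L/D$ and $M(\tau^{-T}+\varepsilon)<M(r)$. By (A.1) it is nonempty.

At least $L$ entries of $\tau$ differ from a median entry, so at least $L/2$ lie strictly on one side of it. Hence there is a multiple $g$ of $\varepsilon/2$ in $[0,1-\varepsilon/2]$ such that $N_g=\#\{k:\tau_k\le g\}$ satisfies

$$m:=\min(N_g,K-N_g)\ge L/2 .$$

Form $p=m-|T|$ disjoint pairs outside $T$, each with one entry $\le g$ and one entry $>g$. Since $|T|\le L/4\le m/2$, we have $p\ge m/2\ge L/4\ge8cn|T|$.

Apply Lemma 9 with $v=\tau+\varepsilon_s$ to a procedure which is $\eta$-optimal with probability at least $3/4$. As $3/4+1/2>1$ and $M$ is symmetric, one of the vectors $u$ listed in the lemma satisfies $M(u+\eta)\ge M(v)\ge M(r)$.

In case (i) we would have $u+\eta\le\tau^{-T}+\varepsilon$, contrary to the choice of $T$. In case (iii) we would have $u+\eta\le e_1+\varepsilon$, contrary to the choice of $r$. So case (ii) holds. Making the same replacements in $\tau$ gives a vector $\tau^{s+1}$ which satisfies (A.1).

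*Counting the steps.* No count $N_g$ ever decreases. A step which uses $g$ starts from $1\le N_g\le K-1$ and increases $N_g$ by at least $\min(N_g,K-N_g)/4$. It thus multiplies $N_g$ by at least $5/4$ if $N_g\le K/2$, and multiplies $K-N_g$ by at most $3/4$ otherwise. Each $g$ can therefore be used at most

$$\frac{\log K}{\log(5/4)}+\frac{\log K}{\log(4/3)}\le8\log K$$

times. There are at most $2/\varepsilon$ values of $g$, so at most $16\,\varepsilon^{-1}\log K$ steps are possible. We have constructed more, a contradiction. ∎

### A.4 Proof of the lower bounds in Theorem 8

We use Lemma 9 with $|T|=1$ and $\eta=1/4$. Then $c=12$, and the condition reads $p\ge96n$.

For the first two metrics take $p=\lfloor(K-1)/2\rfloor\ge K/4$. Let $v$ equal $1$ for one member of each pair and $1/2$ elsewhere.

For the first metric, cases (i) and (iii) lower the minimum by at least $1/4$ without raising the mean. Case (ii) lowers the mean by at least $p/(4K)\ge1/16$. The regret is thus at least $1/32$.

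For the second metric, put $\Sigma(u)=\sum_ke^{-qu_k}$, so that $\Sigma(v)\le Ke^{-q/2}$. In cases (i) and (iii) we have $\Sigma(u)\ge e^{-q/4}\ge K\,\Sigma(v)$. In case (ii),

$$\Sigma(u)-\Sigma(v)\ge\frac p2\big(e^{-q/2}-e^{-q}\big)\ge\frac{\Sigma(v)}{16}.$$

The regret is thus at least $q^{-1}\log(17/16)\ge1/(17q)$.

For $r_{(h)}$ take $p=h-1$ pairs with entries $0$ and $1$, and let all other entries be $1$. Then $v_{(h)}=1$, while in each of the three cases at least $h$ entries are at most $1/4$. ∎
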